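\documentclass[twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Cost of Distant Hypotheses in Multiple Quantum State Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One of finitely many states of a finite dimensional quantum system is to be
identified from $n$ copies. Suppose that the smallest Chernoff distance within
a group of $k$ states is $\xi$, and that the smallest one among all remaining
pairs is $\xi+g$, with $0<g<\infty$. We study the amount by which the states
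outside the group raise the minimal sum of error probabilities. For commuting
states this excess decays with exponent $\xi+g$. We show that in general the
exponent is at least $\xi+g/2$ if $k=2$ and at least $\xi+g/3$ if $k\geq3$, and
we construct ensembles showing that the fraction of $g$ is best possible for
every $k$. If $k$ may grow, $1/3$ remains optimal when $\xi/g$ is arbitrarily
small. For $k=2$ the excess equals, up to a polynomial factor, the error of the
problem in which the pair is merged into one hypothesis, and a two-stage
detector of Nussbaum's form attains it up to that factor. For $k=3$ the excess
can be exponentially larger than the error of the merged problem.
\end{abstract}
\maketitle

\section{Introduction and main results}

Let $n$ copies of a quantum system be prepared in a common state, which is
known to lie in a set $\Sigma=\{\rho_{1},\ldots,\rho_{r}\}$ of density matrices
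on $\mathbb{C}^{d}$. The state is to be identified by a \textsl{detector}, that
is, a POVM with one outcome for each hypothesis. For arbitrary positive
semidefinite operators $M_{1},\ldots,M_{m}$ we write
\[
\Err(M_{1},\ldots,M_{m}):=\min_{E}\sum_{i=1}^{m}\tr[M_{i}(\one-E_{i})],
\]
where $E$ runs over all POVMs. A minimizer is called a \textsl{Bayes detector}.
Throughout, $B_{i}:=\rho_{i}^{\otimes n}$ and
$\Err_{n}(\Sigma):=\Err(B_{1},\ldots,B_{r})$, which is $r$ times the least
error probability under equal priors. The \textsl{quantum Chernoff distances}
of the ensemble are
\[
\xi_{ij}:=-\log\inf_{0<s<1}\tr\left[\rho_{i}^{s}\rho_{j}^{1-s}\right],
\]
and $\xi_{QCB}(\Sigma):=\min_{i<j}\xi_{ij}$ is the \textsl{multiple quantum
Chernoff bound}. We collect the known relations between these quantities.

\begin{proposition}
\label{prop:known}
a) \cite{Audenaert,NSz} $\Err(B_{i},B_{j})\leq e^{-n\xi_{ij}}$, and
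$-\frac{1}{n}\log\Err(B_{i},B_{j})\rightarrow\xi_{ij}$.\newline
b) \cite{Li} $-\frac{1}{n}\log\Err_{n}(\Sigma)\rightarrow\xi_{QCB}(\Sigma)$.\newline
c) \cite{ChengLiu,LeeLami} For all $M_{1},\ldots,M_{m}\geq0$,
\begin{equation}
\Err(M_{1},\ldots,M_{m})\leq4\sum_{i<j}\Err(M_{i},M_{j}).\label{pairwise}
\end{equation}
\end{proposition}

Inequality (\ref{pairwise}) was proved by Cheng and Liu with constant $8$, and
by Lee and Lami with the optimal constant $4$. Before Li established b),
Nussbaum \cite{Nussbaum} had obtained it for ensembles in which one pair is six
times closer than any other, and Audenaert and Mosonyi \cite{AM} had reduced
six to two. The method of \cite{Nussbaum} is to keep the optimal test for the
close pair and to bound the damage done by admitting the other states. Our
question is how small that damage can be made.

Fix $2\leq k<r$. Call the states in $\Gamma=\{\rho_{1},\ldots,\rho_{k}\}$
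\textsl{inner} and the others \textsl{outer}, and put
\begin{align*}
\xi &:=\xi_{QCB}(\Gamma),\\
\bar{\xi} &:=\min\{\xi_{ij}:i<j,\ j>k\},\qquad g:=\bar{\xi}-\xi.
\end{align*}
Our standing assumption is
\begin{equation}
\xi<\bar{\xi}<\infty.\label{gap}
\end{equation}
The setting of \cite{Nussbaum} is $k=2$ and $\xi\leq\bar{\xi}/6$. The
\textsl{excess error} caused by the outer states is
\[
\Delta_{n}:=\Err_{n}(\Sigma)-\Err_{n}(\Gamma).
\]
We compare it with the \textsl{screening error}
\[
\beta_{n}:=\Err(A,B_{k+1},\ldots,B_{r}),\qquad A:=\sum_{i\leq k}B_{i},
\]
for which the inner states count as a single hypothesis. Any POVM
$\{Q,E_{k+1},\ldots,E_{r}\}$ for the screening problem can be followed by a
Bayes detector $E^{\dagger}$ for $B_{1},\ldots,B_{k}$, by setting
\begin{equation}
E_{i}:=Q^{1/2}E_{i}^{\dagger}Q^{1/2},\qquad i\leq k.\label{twostage}
\end{equation}
We call the result a \textsl{two-stage detector}. For $k=2$ this is the
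construction of \cite{Nussbaum}.

For commuting states, $\Delta_{n}$ and $\beta_{n}$ both lie between the maximum
and the sum of the errors $\Err(B_{i},B_{j})$ with $i<j$, $j>k$. Their exponent
is then $\bar{\xi}=\xi+g$. For general states, Proposition \ref{prop:known}
determines $\Err_{n}(\Sigma)$ only up to a constant factor, and gives no more
than $\Delta_{n}=O(e^{-n\xi})$. For $r=k+1$ it is known that the exponent of
$\beta_{n}$ is at least $\bar{\xi}/2$ \cite{AM} and can be smaller than
$\bar{\xi}$ \cite{MSW}. Weiner \cite{Weiner} has observed that a single copy of
the qubit trine violates the classical upper bound on $\Delta_{1}$.

We determine the fraction of the gap $g$ that is guaranteed in the quantum
case. It is $1/2$ for $k=2$ and $1/3$ for every $k\geq3$.

\begin{theorem}
\label{thm:upper}
Assume (\ref{gap}).\newline
a) There is a constant $C$, depending only on $r$, such that for all $n$
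\begin{equation}
\beta_{n}\leq Ce^{-n(\xi+g/2)},\qquad\Delta_{n}\leq Ce^{-n(\xi+g/3)}.
\label{upper}
\end{equation}
b) If $k=2$, there is a constant $K$, depending only on $\rho_{1},\rho_{2}$,
such that for all $n$
\begin{equation}
\tfrac{1}{2}\beta_{n}\leq\Delta_{n}\leq Kn^{2}\beta_{n}.\label{pair}
\end{equation}
In particular $\Delta_{n}\leq CKn^{2}e^{-n(\xi+g/2)}$. If $\rho_{1}$ and
$\rho_{2}$ have the same support, $n^{2}$ can be replaced by $n$.\newline
All these upper bounds on $\Delta_{n}$ are achieved by two-stage detectors.
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $\varepsilon>0$. Each of the following holds, for all large $n$, for some
finite dimensional ensemble which has $r=k+1$ and satisfies (\ref{gap}).\newline
a) $k=2$, all states are faithful, and
\[
\Delta_{n}\geq e^{-n(\xi+(1/2+\varepsilon)g)}.
\]
b) $k$ is any prescribed integer $\geq3$, and
\begin{equation}
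\Delta_{n}\geq e^{-n(\xi+(1/3+\varepsilon)g)}.\label{third}
\end{equation}
c) $\xi/\bar{\xi}$ is within $\varepsilon$ of any prescribed $x\in[0,1)$, and
(\ref{third}) holds. Here $k$ depends on $\varepsilon$ and $x$.\newline
d) $k=2$, all states are faithful, $\xi\leq\varepsilon\bar{\xi}$, and
\[
\Delta_{n}\geq e^{-n(6/7+\varepsilon)\bar{\xi}}.
\]
\end{theorem}

Since $\Delta_{n}$ refers to the Bayes detector, these lower bounds apply to
every measurement. In the examples for a) and b) the ratio $\xi/\bar{\xi}$ is
close to $1$. Parts c) and d) show that no condition of the type
$\xi\leq\bar{\xi}/6$, with any positive constant in place of $1/6$, restores
the classical exponent.

By (\ref{pair}), the two-stage construction for a pair has the optimal
exponential order even after the leading term $\Err_{n}(\Gamma)$ is subtracted,
provided the screening test is optimal. The identification of the excess error
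with the screening error is special to pairs. Already for $k=3$, (\ref{upper})
and (\ref{third}) give ensembles with
$\Delta_{n}/\beta_{n}\geq C^{-1}e^{n(1/6-\varepsilon)g}$.

\section{Proof of Theorem 1}

We use the optimality conditions of \cite{Holevo,Yuen} (see also \cite{AM}).
Given $M_{1},\ldots,M_{m}\geq0$, there is a unique operator $Y$ of minimal
trace with $Y\geq M_{i}$ for all $i$, the \textsl{Lagrange operator}. Every
Bayes detector $E^{\dagger}$ satisfies
\begin{equation}
(Y-M_{i})E_{i}^{\dagger}=0,\label{slack}
\end{equation}
and hence $Y=\sum_{i}M_{i}E_{i}^{\dagger}=\sum_{i}E_{i}^{\dagger}M_{i}$. By
uniqueness, $Y$ commutes with any unitary that permutes the $M_{i}$. If the
$M_{i}$ are block diagonal, then so is $Y$, and its blocks are the Lagrange
operators of the corresponding blocks. Unless stated otherwise, $Y$ denotes the
Lagrange operator of $B_{1},\ldots,B_{k}$. Thus $\Err_{n}(\Gamma)=k-\tr Y$, and
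for $k=2$
\begin{equation}
Y=\tfrac{1}{2}\left(A+|B_{1}-B_{2}|\right).\label{Ypair}
\end{equation}

For a detector $E$ for $B_{1},\ldots,B_{r}$, let $\Delta(E)$ be its sum of
error probabilities minus $\Err_{n}(\Gamma)$. Put $Q=\sum_{i\leq k}E_{i}$ and
\[
\alpha=\sum_{j>k}\tr[B_{j}(\one-E_{j})],\qquad b=\tr[A(\one-Q)].
\]

\begin{lemma}
\label{lem:risk}
Every detector satisfies
\begin{equation}
\Delta(E)\geq\alpha+\tr[Y(\one-Q)].\label{risk-low}
\end{equation}
A two-stage detector also satisfies
\begin{align}
\Delta(E) &\leq\alpha+2\tr[Y(\one-Q)],\label{risk-Y}\\
\Delta(E) &\leq\alpha+2b+2\sqrt{b\,\Err_{n}(\Gamma)}.\label{risk-CS}
\end{align}
\end{lemma}

\begin{proof}
We have $\Delta(E)=\alpha+\tr Y-\sum_{i\leq k}\tr[B_{i}E_{i}]$, so
(\ref{risk-low}) follows from $B_{i}\leq Y$.

For a two-stage detector we expand in $R=\one-Q^{1/2}$, as in \cite{Nussbaum}.
By (\ref{twostage}) and (\ref{slack}),
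\begin{align*}
\sum_{i\leq k}\tr[B_{i}E_{i}]={}&\tr Y-2\tr[YR]\\
&+\sum_{i\leq k}\tr[B_{i}RE_{i}^{\dagger}R].
\end{align*}
The last sum is nonnegative, so $\Delta(E)\leq\alpha+2\tr[YR]$. Since
$R^{2}\leq R\leq\one-Q$ and $Y\geq0$, this gives (\ref{risk-Y}).

For (\ref{risk-CS}), write $Y=A-\sum_{i\leq k}B_{i}F_{i}$ with
$F_{i}=\one-E_{i}^{\dagger}$. Then $\tr[AR]\leq b$, and by the Cauchy--Schwarz
inequality
\begin{align*}
\sum_{i\leq k}\left|\tr[B_{i}F_{i}R]\right|
&\leq\sum_{i\leq k}\left(\tr[B_{i}F_{i}^{2}]\tr[B_{i}R^{2}]\right)^{1/2}\\
&\leq\sqrt{\Err_{n}(\Gamma)\,b}.
\end{align*}
\end{proof}

Inequality (\ref{risk-CS}) is essentially the estimate behind the Lemma of
\cite{Nussbaum}. The other two inequalities determine $\Delta_{n}$ within a
factor $2$: it is the screening error with $Y$ in the place of $A$. One always
has $Y\geq A/k$, but there is no universal converse. For two pure states at a
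small angle $\theta$, the smaller eigenvalue of $A$ has order $\theta^{2}$,
while that of (\ref{Ypair}) has order $\theta$. For tensor powers of a fixed
pair, this effect is only polynomial.

\begin{lemma}
\label{lem:modulus}
For any two states $\rho_{1},\rho_{2}$ on $\mathbb{C}^{d}$,
\[
\left|\rho_{1}^{\otimes n}-\rho_{2}^{\otimes n}\right|\leq
K_{n}\left(\rho_{1}^{\otimes n}+\rho_{2}^{\otimes n}\right),
\]
where $K_{n}=O(n^{2})$. If the supports are equal, $K_{n}=O(n)$.
\end{lemma}

\begin{proof}
Restrict to the support of $\rho_{1}+\rho_{2}$. There is an invertible $G$ with
\[
\rho_{1}=G\diag(p_{l})G^{\ast},\quad\rho_{2}=G\diag(q_{l})G^{\ast},
\]
and $p_{l}+q_{l}=1$. If $p_{l}q_{l}>0$, put
$h_{l}=\frac{1}{2}\log(p_{l}/q_{l})$, and let $H\geq0$ bound the moduli of
these numbers. Put $h_{l}=1+nH$ if $q_{l}=0$, and $h_{l}=-(1+nH)$ if $p_{l}=0$.

For a word $x=(x_{1},\ldots,x_{n})$ let $p_{x}=\prod_{j}p_{x_{j}}$,
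$q_{x}=\prod_{j}q_{x_{j}}$ and $h_{x}=\sum_{j}h_{x_{j}}$. We claim that there
is a number $\lambda_{x}$ with
\begin{equation}
p_{x}-q_{x}=\lambda_{x}h_{x},\qquad0\leq\lambda_{x}\leq p_{x}+q_{x}.
\label{lambda}
\end{equation}
If $p_{x}=q_{x}$, take $\lambda_{x}=0$. If both are positive, the claim follows
from $(p_{x}-q_{x})/(p_{x}+q_{x})=\tanh h_{x}$. If $q_{x}=0<p_{x}$, then $x$
contains a letter with $q_{l}=0$ and none with $p_{l}=0$, so $h_{x}\geq1$. The
remaining case is symmetric.

Now put
\begin{align*}
\Lambda &=G^{\otimes n}\diag(\lambda_{x})(G^{\ast})^{\otimes n},\\
Z &=((G^{\ast})^{-1})^{\otimes n}\diag(h_{x})(G^{\ast})^{\otimes n}.
\end{align*}
By (\ref{lambda}), $B_{1}-B_{2}=\Lambda Z$ and $0\leq\Lambda\leq B_{1}+B_{2}$.
Since $h_{x}$ is additive, $Z$ is a sum of $n$ operators, each acting on one
tensor factor. Therefore
\[
\Vert Z\Vert\leq n\Vert G\Vert\,\Vert G^{-1}\Vert\max_{l}|h_{l}|=:K_{n}.
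\]
Self-adjointness of $B_{1}-B_{2}$ gives
\[
(B_{1}-B_{2})^{2}=\Lambda ZZ^{\ast}\Lambda\leq K_{n}^{2}\Lambda^{2}.
\]
The square root is operator monotone, so $|B_{1}-B_{2}|\leq K_{n}\Lambda$. For
equal supports all $p_{l}q_{l}$ are positive, and $\max_{l}|h_{l}|\leq H$.
\end{proof}

For faithful states, $\Lambda/2$ is the operator logarithmic mean
\cite{KuboAndo} of $B_{1}$ and $B_{2}$.

Inequalities (\ref{pair}) now follow. The lower bound comes from
(\ref{risk-low}) and $Y\geq A/2$. For the upper bound, (\ref{Ypair}) and Lemma
\ref{lem:modulus} give $2Y\leq(1+K_{n})A$. With an optimal screening POVM,
(\ref{risk-Y}) then yields $\Delta(E)\leq(1+K_{n})\beta_{n}$.

For part a) we need screening tests in which $\alpha$ can be traded against
$b$. As in \cite{Li}, we remove from each eigenspace its overlap with the
eigenspaces of larger eigenvalues. Here the threshold for ``larger'' is a free
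parameter $u$.

\begin{lemma}
\label{lem:screen}
There is a constant $C$, depending only on $r$, such that for all $t,u\geq1$
\[
\Err(tA,B_{k+1},\ldots,B_{r})\leq
C\left(tu\,e^{-n\bar{\xi}}+u^{-1}e^{-n\xi}\right).
\]
\end{lemma}

\begin{proof}
Let $B_{i}=\sum_{\lambda}\lambda P_{i,\lambda}$ be the spectral decompositions.
Since $\min(\lambda,\mu)\leq\lambda^{s}\mu^{1-s}$,
\begin{equation}
\nu_{ij}:=\sum_{\lambda,\mu}\min(\lambda,\mu)\tr[P_{i,\lambda}P_{j,\mu}]
\leq e^{-n\xi_{ij}}.\label{nu}
\end{equation}
For $j>k$ and $a$ an integer power of $2$, let $\Pi_{j,a}$ be the spectral
projection of $B_{j}$ for $(a/2,a]$. Finitely many of these are nonzero, and
$B_{j}\leq\sum_{a}a\Pi_{j,a}$. By merging outcomes, it suffices to bound the
minimal error for the family consisting of $tA$ and all $a\Pi_{j,a}$. By
(\ref{pairwise}), it suffices to bound the sum of the pairwise errors in this
family.

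Testing with the projection of larger weight shows
\[
\Err(a\Pi_{j,a},a^{\prime}\Pi_{j^{\prime},a^{\prime}})\leq
\min(a,a^{\prime})\tr[\Pi_{j,a}\Pi_{j^{\prime},a^{\prime}}].
\]
This vanishes for $j=j^{\prime}$, $a\neq a^{\prime}$. For $j\neq j^{\prime}$
its sum over $a,a^{\prime}$ is at most $2\nu_{jj^{\prime}}$.

It remains to treat $\Err(tA,a\Pi)$ with $\Pi=\Pi_{j,a}$. For $i\leq k$ let
$P_{i}$ be the spectral projection of $B_{i}$ for $(ua,\infty)$. Put
$S=\sum_{i\leq k}P_{i}$, let $P$ be the support projection of $S$, and let $N$
be the spectral projection of $S$ for $(0,1/2)$. Then $P\leq2S+N$.

Choose an orthonormal basis of the range of each $P_{i}$, and let $W$ be the
Gram matrix of all these vectors together. It has the same nonzero eigenvalues
as $S$. With $\Vert\cdot\Vert_{2}$ the Hilbert--Schmidt norm, it follows that
\begin{equation}
\tr N\leq4\Vert W-\one\Vert_{2}^{2}
=4\sum_{i\neq i^{\prime}}\tr[P_{i}P_{i^{\prime}}].\label{rankN}
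\end{equation}
Let $\Pi^{\prime}$ project onto the intersection of the range of $\Pi$ with the
kernel of $N$. Then
\[
\tr[\Pi-\Pi^{\prime}]\leq\tr N,\qquad w:=\tr[\Pi^{\prime}P]\leq2\tr[\Pi S].
\]
We decide for $a\Pi$ with the test $T=(\one-P)\Pi^{\prime}(\one-P)$. Since
\[
\tr[\Pi^{\prime}T]=\tr[(\Pi^{\prime}-\Pi^{\prime}P\Pi^{\prime})^{2}]
\geq\tr\Pi^{\prime}-2w,
\]
we have $\tr[\Pi(\one-T)]\leq\tr N+2w$.

Next put $A_{-}=\sum_{i\leq k}B_{i}(\one-P_{i})$. Its norm is at most $kua$,
and $A-A_{-}$ is supported in the range of $P$. Hence
\begin{align*}
\tr[AT] &=\Vert A_{-}^{1/2}(\one-P)\Pi^{\prime}\Vert_{2}^{2}\\
&\leq2\tr[A_{-}\Pi]+2kuaw.
\end{align*}
Adding the two errors gives
\begin{equation}
\Err(tA,a\Pi)\leq8kt\tr[(A_{-}+uaS)\Pi]+a\tr N.\label{onelevel}
\end{equation}

We now sum over $a$, with $j$ fixed. The operator $A_{-}+uaS$ equals
$\sum_{i\leq k}\sum_{\lambda}\min(\lambda,ua)P_{i,\lambda}$, and
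$\min(\lambda,ua)\leq2u\min(\lambda,\mu)$ for $\mu\in(a/2,a]$. So the first
terms in (\ref{onelevel}) add up to at most $16ktu\sum_{i\leq k}\nu_{ij}$. The
powers of $2$ below $\min(\lambda,\lambda^{\prime})/u$ have sum at most
$2\min(\lambda,\lambda^{\prime})/u$. So by (\ref{rankN}) the second terms add
up to at most $8u^{-1}\sum_{i\neq i^{\prime}}\nu_{ii^{\prime}}$, where
$i,i^{\prime}\leq k$. Summing over $j$ and using (\ref{nu}) completes the
proof.
\end{proof}

The choice $t=1$, $u=e^{ng/2}$ gives the bound on $\beta_{n}$ in (\ref{upper}).
The choice $t=u=e^{ng/3}$ gives a screening POVM with
$\alpha+tb\leq2Ce^{-n(\xi+g/3)}$, that is,
\[
\alpha\leq2Ce^{-n(\xi+g/3)},\qquad b\leq2Ce^{-n(\xi+2g/3)}.
\]
By Proposition \ref{prop:known}, $\Err_{n}(\Gamma)\leq2k^{2}e^{-n\xi}$.
Inserting these three bounds into (\ref{risk-CS}) and enlarging $C$ gives the
bound on $\Delta_{n}$. This proves Theorem \ref{thm:upper}.

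\section{Proof of Theorem 2}

Let $r=k+1$, so that $\alpha=\tr[B_{r}Q]$. By (\ref{risk-low}),
\begin{equation}
D\leq Y\ \text{ and }\ D\leq B_{r}\quad\Longrightarrow\quad
\Delta_{n}\geq\tr D.\label{minorant}
\end{equation}
We therefore look for inner states whose Lagrange operator is large in a
direction to which each of them gives little weight. For $k\geq3$ the next
lemma provides a mechanism. It forces a block $y$ of the Lagrange operator to
satisfy $\Omega^{2}\leq16y^{2}$ for prescribed operators $\Omega$. This can be
much stronger than $\Omega\leq4y$.

Let $f_{0},\ldots,f_{m}$ be an orthonormal basis of $\mathbb{C}^{m+1}$, and
define
\[
\Phi_{0}=f_{0}f_{0}^{\ast},\qquad
\Phi_{l\pm}=(f_{l}\pm\tfrac{1}{2}f_{0})(f_{l}\pm\tfrac{1}{2}f_{0})^{\ast}
\]
for $1\leq l\leq m$.

\begin{lemma}
\label{lem:square}
Let $\Omega_{0},\ldots,\Omega_{m}$ be positive definite operators on a common
finite dimensional space. Consider the $2m$ operators
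$\Omega_{l}\otimes\Phi_{l\pm}$, with or without the further operator
$\Omega_{0}\otimes\Phi_{0}$. Their Lagrange operator has the form
$\sum_{l=0}^{m}Y_{l}\otimes f_{l}f_{l}^{\ast}$, where $Y_{0}$ is positive
definite and
\[
\Vert Y_{0}^{-1}\Omega_{l}\Vert\leq4,\qquad1\leq l\leq m.
\]
If the further operator is included, then also $Y_{0}\geq\Omega_{0}$.
\end{lemma}

\begin{proof}
For $l\geq1$, the reflection $f_{l}\mapsto-f_{l}$ exchanges $\Phi_{l+}$ and
$\Phi_{l-}$ and fixes the others. So the Lagrange operator is block diagonal.
Comparing diagonal blocks gives $Y_{l}\geq\Omega_{l}$ and
$Y_{0}\geq\Omega_{l}/4$ for $l\geq1$, as well as the last assertion.

Fix $l\geq1$ and a Bayes detector $E$. For a hypothesis $i$ other than $l\pm$,
the $(l,l)$ block of (\ref{slack}) reads $Y_{l}(E_{i})_{ll}=0$. Hence
\[
(E_{l+})_{ll}+(E_{l-})_{ll}=\one.
\]
For the hypotheses $l\pm$, the $(0,l)$ block of (\ref{slack}) reads
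\[
(Y_{0}-\tfrac{1}{4}\Omega_{l})(E_{l\pm})_{0l}
=\pm\tfrac{1}{2}\Omega_{l}(E_{l\pm})_{ll}.
\]
Subtract these two equations and put $T=(E_{l+}-E_{l-})_{0l}$. The result is
$(Y_{0}-\frac{1}{4}\Omega_{l})T=\frac{1}{2}\Omega_{l}$. Since
$\Vert T\Vert\leq1$, it can be rewritten as
\[
Y_{0}^{-1}\Omega_{l}=4T(2\cdot\one+T)^{-1},
\]
and the right side has norm at most $4$.
\end{proof}

\textsl{The ensembles.} The parameters are $0<\theta\leq1/2$, $0<s\leq1/2$,
$L\geq0$ and $\gamma\in\{1,2,3\}$. Put
\[
\tau=\log(1/\theta),\qquad\delta=\theta^{2/s},\qquad p=\theta^{L}/8.
\]
Let $v_{0},\psi$ be an orthonormal basis of $\mathbb{C}^{2}$, let
$v_{z}=v_{0}+z\psi$, and define
\begin{align*}
\omega_{z} &=p\,v_{z}v_{z}^{\ast}+p\delta\,\psi\psi^{\ast}\qquad(|z|=\theta),\\
\omega_{0} &=\tfrac{1}{8}v_{0}v_{0}^{\ast}+p\delta\,\psi\psi^{\ast},\\
\sigma &=p\theta^{\gamma}\psi\psi^{\ast}.
\end{align*}
We use three lists of operators $M_{1},\ldots,M_{r}$. In each, the last entry
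belongs to the outer state.

\smallskip\noindent
(I) $k=2$: the operators $\omega_{0}$, $\omega_{\theta}$ and $\sigma$.

\smallskip\noindent
(II) $k=3$, $m=1$, $\gamma=1$: the operators
\[
\omega_{0}\oplus p\delta\Phi_{0},\quad
\omega_{\theta}\oplus p\delta\Phi_{1\pm},\quad\sigma\oplus p\delta\Phi_{0}.
\]
(III) $k=2m$, $m=\lceil\pi/\delta\rceil$, $\gamma=1$: with
$z_{l}=\theta e^{2\pi il/m}$, the operators
\[
\omega_{z_{l}}\oplus p\delta\Phi_{l\pm}\ \ (1\leq l\leq m),\quad
\sigma\oplus p\delta\Phi_{0}.
\]
All traces are less than $1$. We obtain the state $\rho_{i}$ from $M_{i}$ by
placing the missing weight on an additional basis vector, a different one for
each $i$. Then
$\tr[\rho_{i}^{t}\rho_{j}^{1-t}]=\tr[M_{i}^{t}M_{j}^{1-t}]$ for $i\neq j$ and
$0<t<1$.

\textsl{Chernoff distances.} We use the operator monotonicity of
$M\mapsto M^{t}$. Each inner $M_{i}$ dominates $p$ times the projection onto
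some $v_{z}$ with $|z|\leq\theta$, and any two such projections have overlap at
least $9/25$. Of any two inner operators, at least one has trace at most $2p$.
Letting its exponent tend to $1$ for the upper bound, we find
\[
p/3\leq e^{-\xi}\leq2p.
\]

For $|z|=\theta$ we have $\omega_{z}\leq p(v_{z}v_{z}^{\ast}+\delta\one)$, and
hence $\omega_{z}^{s}\leq p^{s}(v_{z}v_{z}^{\ast}+\delta^{s}\one)$. Thus
$\langle\psi,\omega_{z}^{s}\psi\rangle\leq2p^{s}\theta^{2}$, and the same bound
holds for $\omega_{0}$. In (II) and (III) the second summands contribute at
most $p\delta\leq p\theta^{4}$ to $\tr[M_{i}^{s}M_{r}^{1-s}]$. This proves the
upper bound in
\[
\tfrac{1}{2}p\theta^{2+\gamma}\leq e^{-\bar{\xi}}\leq3p\theta^{2+\gamma-\gamma s}.
\]
The lower bound holds because, for $|z|=\theta$, the projections onto $v_{z}$
and $\psi$ have overlap at least $\theta^{2}/2$. With $O(1)$ denoting terms
bounded by an absolute constant, we have shown that $\xi=L\tau+O(1)$ and
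\begin{equation}
(2+\gamma-\gamma s)\tau-O(1)\leq g\leq(2+\gamma)\tau+O(1).\label{gsize}
\end{equation}
In particular (\ref{gap}) holds for small $\theta$.

\textsl{Reduction to one matrix element.} Write $\Psi=\psi^{\otimes n}$ and
$\Omega_{z}=\omega_{z}^{\otimes n}$. In case (I), let $y$ be the block of $Y$
on $(\mathbb{C}^{2})^{\otimes n}$. In cases (II) and (III), take $n+1$ copies
and consider the block $(\mathbb{C}^{2})^{\otimes n}\otimes\mathbb{C}^{m+1}$.
There the inner states are $p\delta$ times a family as in Lemma
\ref{lem:square}, and we let $y$ be the operator $Y_{0}$ of that lemma. Thus
\begin{align*}
\text{(I)}\quad &y\geq\Omega_{0},\quad y\geq\Omega_{\theta};\\
\text{(II)}\quad &y\geq\Omega_{0},\quad\Vert y^{-1}\Omega_{\theta}\Vert\leq4;\\
\text{(III)}\quad &\Vert y^{-1}\Omega_{z_{l}}\Vert\leq4\quad\text{for all }l.
\end{align*}
Put $\chi_{n}=\langle\Psi,y^{-1}\Psi\rangle$, so that
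$y\geq\Psi\Psi^{\ast}/\chi_{n}$ by the Cauchy--Schwarz inequality. Let
$c_{n}=\min\{1/\chi_{n},(p\theta^{\gamma})^{n}\}$. In case (I),
(\ref{minorant}) with $D=c_{n}\Psi\Psi^{\ast}$ gives $\Delta_{n}\geq c_{n}$. In
the other cases, $D=p\delta c_{n}\Psi\Psi^{\ast}\otimes\Phi_{0}$ gives
$\Delta_{n+1}\geq p\delta c_{n}$.

Let $\eta=\limsup_{n}(-\frac{1}{n}\log\Delta_{n})$. Suppose that for some
$\mu\geq\gamma$ and all $n$ and $\theta$,
\begin{equation}
\chi_{n}\leq9\left(8\theta^{-\mu}/p\right)^{n}.\label{goal}
\end{equation}
Then $\eta\leq\xi+\mu\tau+O(1)$, and (\ref{gsize}) gives
\begin{equation}
\limsup_{\theta\rightarrow0}\frac{\eta-\xi}{g}\leq
\frac{\mu}{2+\gamma-\gamma s}.\label{ratio}
\end{equation}
It remains to prove (\ref{goal}) with a suitable $\mu$ in each case.

\textsl{Estimates for product vectors.} For $|z|=\theta$, let $J$ be the matrix
with columns $v_{z},\psi$. Then $\omega_{z}=pJ\diag(1,\delta)J^{\ast}$,
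$J^{-1}v_{z^{\prime}}=(1,z^{\prime}-z)^{\top}$ and
$\Vert J^{-1}\Vert\leq3/2$. This gives the first two of the relations
\begin{align}
\Vert\omega_{z}^{-1}v_{z^{\prime}}\Vert
&\leq\tfrac{3}{2}p^{-1}\left(1+|z^{\prime}-z|/\delta\right),\label{inv}\\
\Vert\omega_{z}^{-1/2}v_{z^{\prime}}\Vert^{2}
&=p^{-1}\left(1+|z^{\prime}-z|^{2}/\delta\right),\nonumber\\
\Vert\omega_{0}^{-1/2}v_{z^{\prime}}\Vert^{2}
&=p^{-1}\left(\theta^{L}+|z^{\prime}|^{2}/\delta\right),\nonumber
\end{align}
and the third is immediate. Put $q=\theta^{2}/\delta\geq1$. If $v$ is a tensor
product of $j$ factors $v_{0}$ and $n-j$ factors $v_{\theta}$, then
\begin{align*}
\Vert\Omega_{0}^{-1/2}v\Vert^{2} &\leq(2/p)^{n}\theta^{Lj}q^{n-j},\\
\Vert\Omega_{\theta}^{-1/2}v\Vert^{2} &\leq(2/p)^{n}q^{j},\\
\Vert\Omega_{\theta}^{-1}v\Vert &\leq(3/p)^{n}\delta^{-j}.
\end{align*}
Expand $\Psi=\theta^{-n}(v_{\theta}-v_{0})^{\otimes n}$ into $2^{n}$ multiples
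of such vectors. Given $0<\kappa<1$, let $\Psi^{\prime}$ be the sum of the
terms with $j\geq\kappa n$, and let $\Psi^{\prime\prime}=\Psi-\Psi^{\prime}$.
The triangle inequality yields
\begin{align}
\Vert\Omega_{0}^{-1/2}\Psi^{\prime}\Vert^{2}
&\leq\left(8\theta^{L\kappa-2}q^{1-\kappa}/p\right)^{n},\label{e1}\\
\Vert\Omega_{\theta}^{-1/2}\Psi^{\prime\prime}\Vert^{2}
&\leq\left(8\theta^{-2}q^{\kappa}/p\right)^{n},\label{e2}\\
\Vert\Omega_{\theta}^{-1}\Psi^{\prime\prime}\Vert
&\leq\left(6\theta^{-1}\delta^{-\kappa}/p\right)^{n}.\label{e3}
\end{align}
In case (I), this splitting is an elementary version of the bounds by weighted
geometric means in \cite{MSW,FMVW}.

\textsl{Part a).} Use (I) with $\gamma=2$, $\kappa=s^{2}/2$ and $L=4/s^{3}$.
Then $\theta^{L\kappa}=\delta$ and
$q^{\kappa}\leq\delta^{-\kappa}=\theta^{-s}$. So the right side of (\ref{e1})
is at most $(8/p)^{n}$, and that of (\ref{e2}) is at most
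$(8\theta^{-2-s}/p)^{n}$. Since
\begin{equation}
\chi_{n}\leq2\Vert\Omega_{0}^{-1/2}\Psi^{\prime}\Vert^{2}
+2\Vert\Omega_{\theta}^{-1/2}\Psi^{\prime\prime}\Vert^{2},\label{chiI}
\end{equation}
we obtain (\ref{goal}) with $\mu=2+s$. The bound in (\ref{ratio}) is
$(2+s)/(4-2s)$. Choosing first $s$ and then $\theta$ small gives
$\eta<\xi+(1/2+\varepsilon)g$.

To make the states faithful, replace $\rho_{i}$ by $(1-h)\rho_{i}+h\one/d$. The
new screening error is at least $(1-h)^{n}\beta_{n}$, so by (\ref{pair}) the
exponent $\eta$ increases by at most $-\log(1-h)$. Each trace
$\tr[\rho_{i}^{t}\rho_{j}^{1-t}]$, $0<t<1$, is at least $1-h$ times its old
value and converges to it as $h\rightarrow0$. Hence all Chernoff distances
converge, and the strict inequality persists for small $h>0$.

\textsl{Part b).} Use (II) with the same $\kappa$ and $L$. As $\Psi$ is a unit
vector,
\begin{align*}
\chi_{n} &=\langle\Psi,y^{-1}\Psi^{\prime}\rangle
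+\langle\Psi,y^{-1}\Psi^{\prime\prime}\rangle\\
&\leq\chi_{n}^{1/2}\Vert y^{-1/2}\Psi^{\prime}\Vert
+\Vert y^{-1}\Psi^{\prime\prime}\Vert.
\end{align*}
The first term is at most
$\frac{1}{2}(\chi_{n}+\Vert y^{-1/2}\Psi^{\prime}\Vert^{2})$. The properties of
$y$, together with (\ref{e1}) and (\ref{e3}), now give
\begin{align*}
\chi_{n} &\leq\Vert\Omega_{0}^{-1/2}\Psi^{\prime}\Vert^{2}
+8\Vert\Omega_{\theta}^{-1}\Psi^{\prime\prime}\Vert\\
&\leq(8/p)^{n}+8\left(6\theta^{-1-s}/p\right)^{n}.
\end{align*}
This is (\ref{goal}) with $\mu=1+s$. The bound in (\ref{ratio}) is
$(1+s)/(3-s)$, which proves b) for $k=3$. For larger $k$, add $k-3$ inner
states that are orthogonal to each other and to all previous states. This
changes none of $\xi$, $\bar{\xi}$ and $\Delta_{n}$.

\textsl{Part c).} Use (III) with $L=3x/(1-x)$. Every $z$ with $|z|=\theta$ lies
within $\delta$ of some $z_{l}$. By (\ref{inv}),
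\[
\Vert y^{-1}v_{z}^{\otimes n}\Vert\leq
4\Vert\omega_{z_{l}}^{-1}v_{z}\Vert^{n}\leq4(3/p)^{n}.
\]
The vector $\Psi$ is the coefficient of $z^{n}$ in $v_{z}^{\otimes n}$, so it
is the average of $z^{-n}v_{z}^{\otimes n}$ over the circle $|z|=\theta$. Hence
\[
\chi_{n}\leq\Vert y^{-1}\Psi\Vert\leq4\left(3\theta^{-1}/p\right)^{n},
\]
and (\ref{goal}) holds with $\mu=1$. The bound in (\ref{ratio}) is $1/(3-s)$.
By (\ref{gsize}), the limit points of $\xi/\bar{\xi}$ as $\theta\rightarrow0$
lie between $L/(L+3)=x$ and $L/(L+3-s)$. It suffices to take $s$ and then
$\theta$ small.

\textsl{Part d).} Use (I) with $\gamma=3$, $L=0$ and $s=\kappa=1/2$, so that
$q=\theta^{-2}$. By (\ref{e1}), (\ref{e2}) and (\ref{chiI}), inequality
(\ref{goal}) holds with $\mu=3$. The bound in (\ref{ratio}) is $6/7$, while
$\xi=O(1)$ and $\bar{\xi}\rightarrow\infty$ as $\theta\rightarrow0$. The states
are made faithful as in part a). This proves Theorem \ref{thm:lower}.

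\section{Conclusions}

The cost of adding hypotheses is governed by the Lagrange operator of those
already present. For tensor powers of two states this operator is comparable
with their sum, up to a polynomial factor. The square root in the risk bound
(\ref{risk-CS}) can then be dropped at that price. One consequence concerns the
Bayes detector for the whole ensemble. By (\ref{risk-low}) and (\ref{pair}),
merging its outcomes $1$ and $2$ gives a screening test with error at most
$2Kn^{2}\beta_{n}$. It therefore solves the composite problem with the optimal
exponent, as the generalized likelihood ratio test does for finitely many
classical hypotheses.

It was suggested in \cite{Nussbaum} that the risk decomposition be applied
recursively. Theorem \ref{thm:lower} shows that the later steps of such a
recursion differ from the first. Once three states are present, adding a fourth
can cost exponentially more than screening for it, whichever detector is used.

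We have not determined the best fraction of $g$ when both $k$ and the ratio
$\xi/\bar{\xi}$ are fixed, nor the true order of the polynomial factor in
(\ref{pair}). Also, our examples with $k\geq3$ use singular states, through
Lemma \ref{lem:square}. We do not know whether $\Delta_{n}/\beta_{n}$ can grow
exponentially when all states are faithful.

\end{document}
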